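# Sharp Tests for Jumps under Bounded Measurable Volatility

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An Itô process is observed without noise at $n$ equidistant times, and we ask whether it has a few small jumps. We construct a test whose size tends to zero whenever the volatility is bounded and not identically zero, and the ratio of drift to volatility is square integrable. No continuity is needed, and leverage is arbitrary. The test detects a jump of height $(\sqrt2\,\bar\sigma+\varepsilon)\sqrt{\ln n/n}$ at an exogenous time or at a time with an intensity, where $\bar\sigma$ is the local essential supremum of the volatility. The constant is sharp. If the volatility is also bounded away from zero, a second version is valid and attains the limiting Neyman–Pearson power in a family of benchmark models. Under uniform size control, neither bound on the volatility can be dropped from the result that uses it.

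**Keywords:** High Frequency Data, Jump, Measurable Volatility, Order Statistics, Power Envelope.

## 1. INTRODUCTION

A large return may come from a jump or from a moment of high volatility. The usual way to decide is to divide each return by a volatility estimate built from its neighbors, which presupposes that volatility changes slowly. Lee and Ploberger (2009) assume that the drift and the log-volatility are diffusions. They prove that jumps of height $(1-\varepsilon)\sigma\sqrt{\ln n/n}$ are undetectable, and propose a test for jumps of height $(\sqrt2+\varepsilon)\sigma_t\sqrt{\ln n/n}$.

Related tests also rely on regularity. Palmes and Woerner (2013a,b) justify the Gumbel test of Lee and Mykland (2008) for Hölder volatility, and then for finitely many volatility jumps of limited size. Bibinger (2024) works with a mean-square Hölder condition, and Ma and Feng (2026) with Itô volatility. The threshold method of Mancini (2009) needs no smoothness, but its threshold is of larger order than $\sqrt{\ln n/n}$. For independent Gaussian data of known variance, the constant $\sqrt2$ and the power at the boundary are classical (Ingster, 1997; Ingster and Suslina, 2003). Chhor, Mukherjee and Sen (2022) give rates for known unequal variances.

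We show that regularity can be removed from the null hypothesis altogether, with no asymptotic loss of power when the volatility happens to be Hölder continuous. The reason is that a continuous process with bounded volatility is unlikely to produce one extreme return without producing many others nearly as large. We therefore compare the largest returns with each other and never estimate spot volatility.

Gaps between order statistics have been used to find outliers at least since Dixon (1950), and the Rényi test of Bibinger (2024) applies them to jumps. Our contribution is to control these gaps for arbitrary adapted volatility, by means of a tail inequality for martingales, and to show how far such control can go.

## 2. LOCAL POWER BOUNDS

The null model on $[0,1]$ is

$$dX_t=\sigma_t\gamma_t\,dt+\sigma_t\,dW_t,\qquad X_0=0. \tag{1}$$

Here $W$ is an $(\mathcal F_t)$-Brownian motion, and $\sigma\ge0$ and $\gamma$ are progressively measurable. Under the alternative, jumps are added to (1). We call $((i-1)/n,i/n]$ the $i$-th *cell* and observe the scaled returns

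$$r_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n}),\qquad 1\le i\le n.$$

An object may depend on $n$ unless we call it *fixed*. Suprema and infima of $\sigma$ are essential ones. We use two assumptions.

**(A1)** $\sup\sigma$, $1/\int_0^1\sigma_t^2dt$ and $\int_0^1\gamma_t^2dt$ are bounded in probability.

**(A2)** In addition to (A1), $1/\inf\sigma$ is bounded in probability.

For a fixed model they only require these variables to be finite. The models of Lee and Ploberger satisfy (A2).

For $K\ge1$, let $\mathcal B(K)$ be the class of driftless null models with $\sigma\le b$ and $\int_0^1\sigma_t^2dt\ge b^2/K^2$ for some constant $b>0$. Let $\mathcal E(K)\subset\mathcal B(K)$ consist of those with $b/K\le\sigma\le b$. Finally, put

$$\bar\sigma_t=\lim_{h\downarrow0}\ \sup_{|v-t|\le h}\sigma_v ,$$

which equals $\sigma_t$ wherever $\sigma$ is continuous.

We establish two positive results. The conditions on the number and timing of the jumps are given in Theorem 3.2.

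1. There is a test with vanishing size under (A1) that detects a jump of height $(\sqrt2\,\bar\sigma_\tau+\varepsilon)\sqrt{\ln n/n}$ at time $\tau$.
2. There is a test with vanishing size under (A2) that does the same and also attains the power bound of Theorem 2.1.

We begin with that bound. The benchmark models have volatility

$$\sigma_t=s_t\,\xi_{\lceil nt\rceil}. \tag{2}$$

Here $s$ is a fixed, strictly positive, adapted process whose paths are Hölder continuous of some positive order. The $\xi_i$ are i.i.d. and $\mathcal F_0$-measurable. Their law is an arbitrary one on a fixed interval $[1,K]$, and may change with $n$.

Let $Z$ be standard normal and independent of $\xi=\xi_1$, and let $f$ be the density of $\xi Z$. Define $u_n$ and $\pi_n$ by

$$P(|\xi Z|>u_n)=1/n,\qquad \pi_n(x)=P(\xi Z>-x).$$

Then $(1-o(1))\sqrt{2\ln n}\le u_n\le K\sqrt{2\ln n}$. Hölder volatility is the case $\xi\equiv1$, in which $u_n=\sqrt{2\ln n}+o(1)$ and $\pi_n=\Phi$.

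The density $f$ is symmetric, unimodal and at most $1/2$. Mills' inequality, applied given $\xi$, yields $f(y)\ge yK^{-2}P(\xi Z>y)$ for $y>0$. Hence

$$nf(u_n)\ge \frac{u_n}{2K^2},\qquad nP(|\xi Z|>u_n+h)\le e^{-hu_n/K^2}\quad(h>0). \tag{3}$$

**THEOREM 2.1.** *In (2), let $s$ be deterministic and $\gamma=0$. Let $P_n$ be the law of the returns. Let $Q_n$ be their law after adding one jump of height $s_\tau(u_n+x)/\sqrt n$ at an independent uniform time $\tau$, where $|x|\le u_n$. Then every test $\psi$ with $E_{P_n}\psi=\alpha$ satisfies*

$$E_{Q_n}\psi\le\alpha+(1-\alpha)\pi_n(x)+o(1).$$

*The remainder depends only on $n$, $s$ and $K$.*

*Proof.* We use Ingster's truncated second moment argument. Divide $r_i$ by the root mean square of $s$ on cell $i$. Under $P_n$ this gives i.i.d. variables $z_i$ with density $f$.

Under $Q_n$, one uniformly chosen $z_i$ is shifted by $c+o(1)$, where $c=u_n+x$. The error is uniform because $s$ is Hölder and $c=O(\sqrt{\ln n})$. Since $\int|f'|\le1$, replacing the shift by $c$ changes $Q_n$ by $o(1)$ in total variation. The likelihood ratio is then at least

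$$\Lambda=\frac1n\sum_{i=1}^n\frac{f(z_i-c)}{f(z_i)}\,I(|z_i|\le u_n).$$

We have $E_{P_n}\Lambda=P(|\xi Z+c|\le u_n)\ge1-\pi_n(x)-1/n$. By (3),

$$\operatorname{Var}_{P_n}\Lambda\le\frac{\int f^2}{nf(u_n)}\le\frac{K^2}{u_n}\to0.$$

Therefore $E_{Q_n}(1-\psi)\ge E_{P_n}[(1-\psi)\Lambda]-o(1)\ge(1-\alpha)(1-\pi_n(x))-o(1)$. □

In particular, jumps of height $(\sqrt2-\varepsilon)\sigma_\tau\sqrt{\ln n/n}$ cannot be detected even when $\sigma$ is a known Hölder function. Three further obstacles arise from irregular volatility.

**THEOREM 2.2.** *In each part, the alternative has one jump at an independent uniform time $\tau$.*

*(a) Let $K>1$ and $0<\varepsilon<1$. There is a fixed driftless model with $\sigma\in\{1,K\}$, $P(\sigma_\tau=1)\ge1-\varepsilon$ and $\bar\sigma\equiv K$ that has the following property. Along a subsequence, a jump of height $(1-\varepsilon)K\sqrt{2\ln n/n}$ changes the law of the returns by $o(1)$ in total variation.*

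*(b) Suppose $K_n/\sqrt{\ln n}\not\to0$, and the size of $\psi_n$ tends to zero uniformly over $\mathcal E(K_n)$. Let $C>0$. Against a Brownian motion plus a jump whose height is independent and uniform on $[C,2C]\sqrt{\ln n/n}$, the power of $\psi_n$ tends to zero along a subsequence.*

*(c) Suppose the size of $\psi_n$ tends to zero uniformly over $\mathcal B(12)$. Against a Brownian motion plus a jump of height $(\sqrt{2\ln n}+x)/\sqrt n$, the power of $\psi_n$ tends to zero for every fixed $x$.*

*Proof.* See Appendix C. □

Part (a) shows that $\bar\sigma_\tau$ cannot in general be replaced by $\sigma_\tau$. Part (b) limits the range of the volatility. Part (c) shows that the power $\Phi(x)$ is lost entirely once the null allows the volatility to vanish.

We now define the test. Split the indices into the $m$ blocks $\{i:(j-1)/m<i/n\le j/m\}$, $1\le j\le m$. For a block $H$ and $k\le\lfloor n/m\rfloor$, let $R_k(H)$ be the $k$-th largest of the $|r_i|$, $i\in H$. Put $\widehat V=n^{-1}\sum_{i=1}^n r_i^2$. We reject if, for some block $H$,

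$$R_1(H)>\max\left\{(1+\delta)R_k(H),\ \lambda\widehat V^{1/2}\right\}. \tag{4}$$

The first term requires the largest return to stand apart from the others. The second excludes blocks in which all returns are small. We use two sets of parameters.

| | $L$ | $m=k$ | $\delta$ | $\lambda$ |
|---|---|---|---|---|
| Test I | any $L\to\infty$ with $L^5=o(\ln n)$ | $\lceil L\rceil$ | $1/L$ | $\sqrt{\ln n}/L$ |
| Test II | $\ln\ln n$ | $\lceil e^{L^2}\rceil$ | $1/(L\sqrt{\ln n})$ | $\sqrt{\ln n}/L$ |

Both tests are scale invariant, and neither needs to know the bounds in (A1) or (A2).

## 3. SIZE AND POWER OF THE TESTS

The size is controlled by a finite-sample bound.

**LEMMA 3.1.** *Let $0<\delta\le1$, $\lambda>0$ and $K\ge1$. Suppose (1) holds with $\sigma\le b$ and $\int_0^1\gamma_t^2dt\le M$. Put $\theta=0$ or, if $\sigma\ge b/K$, put $\theta=1/(40K^2)$. Then*

$$P\left(\text{reject},\ \int_0^1\sigma_t^2dt\ge \frac{b^2}{K^2}\right)\le e^{M/2}\left[\frac{8K^4}{n}+\frac{9mk}{\delta}\exp\left(-\frac{\delta^{2-\theta}\lambda^2}{576K^2}\right)\right]^{1/2}. \tag{5}$$

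*Proof.* Girsanov's theorem gives an equivalent measure $P_0$ under which $X$ has no drift, with $E_0(dP/dP_0)^2\le e^M$. By the Cauchy–Schwarz inequality, it suffices to take $\gamma=0$ and bound the probability by the expression in square brackets. Write $a=\delta^{2-\theta}\lambda^2/(576K^2)$. We may assume $a\ge1$, since otherwise that expression exceeds one.

Itô's formula gives

$$\widehat V-\int_0^1\sigma_t^2dt=2\int_0^1(X_t-X_{\lfloor nt\rfloor/n})\,dX_t,$$

which has second moment at most $2b^4/n$. So, at the cost of probability $8K^4/n$, we may assume $\widehat V\ge b^2/(2K^2)$.

Let $\rho=1+\delta/3$, so that $\rho<\sqrt2$ and $\rho^2\le1+\delta$. Put $x_j=\rho^j\lambda b/(2K)$. If (4) holds for $H$, then $R_1(H)>x_1$. Choose $j\ge0$ with $x_{j+1}<R_1(H)\le x_{j+2}$. Then the event

$$E_{H,j}=\{R_1(H)>x_{j+1},\ R_k(H)\le x_j\}$$

occurs. It remains to bound the probabilities of these events.

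Rescale cell $i$ to unit length. Apply Lemma A.1 to the resulting martingale and to its negative, with $y=x_{j+1}$ and $g=\delta x_j/3$. Since $y/g\ge1/\delta$, adding the two inequalities gives

$$P(|r_i|>x_{j+1}\mid\mathcal F_{(i-1)/n})\le3e^{-a\rho^{2j}}\,P(|r_i|>x_j\mid\mathcal F_{(i-1)/n}). \tag{6}$$

Let $\nu$ be the index in $H$ at which $|r_i|$ exceeds $x_j$ for the $k$-th time, or the last index of $H$ if there is none. Then $\{i\le\nu\}\in\mathcal F_{(i-1)/n}$. On $E_{H,j}$ there are fewer than $k$ such exceedances, so $\nu$ is the last index. Hence, by (6),

$$P(E_{H,j})\le E\sum_{i\in H,\,i\le\nu}I(|r_i|>x_{j+1})\le3e^{-a\rho^{2j}}\,E\sum_{i\in H,\,i\le\nu}I(|r_i|>x_j)\le3k\,e^{-a\rho^{2j}}.$$

Finally, $\rho^{2j}\ge1+2j\delta/3$ and $a\ge1$ imply

$$\sum_{j\ge0}e^{-a\rho^{2j}}\le\frac{e^{-a}}{1-e^{-2\delta/3}}\le\frac{3e^{-a}}{\delta}.$$

Summing over the $m$ blocks completes the proof. □

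For the power we consider the following alternatives.

**(J)** There are fewer than $k$ jumps, and the sum of their absolute heights is bounded in probability. One of them, of height $J_n$ at a fixed random time $\tau\in(0,1]$, is alone in its cell with probability tending to one. The time $\tau$ is either $\mathcal F_0$-measurable or a stopping time with an intensity.

Since $k\to\infty$, any bounded number of jumps is allowed. Exogenous times, meaning deterministic times or times independent of the model, can be included in $\mathcal F_0$.

**THEOREM 3.2.**

*(a) Under the null, the rejection probability of Test I tends to zero if (A1) holds, and that of Test II tends to zero if (A2) holds. For Test I the convergence is also uniform over $\mathcal B(K_n)$ whenever $K_n^2L^5\le\ln n$.*

*(b) Let the continuous part be fixed and satisfy (A1), and assume (J). Suppose that, for a fixed random variable $\varepsilon>0$,*

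$$|J_n|\ge(\sqrt2\,\bar\sigma_\tau+\varepsilon)\sqrt{\ln n/n}.$$

*Then both tests reject with probability tending to one.*

*(c) Let $\sigma$ be as in (2), and let $\gamma$ be fixed with $\int_0^1\gamma_t^2dt<\infty$. Assume (J), with $\tau$ being $\mathcal F_0$-measurable and independent of the $\xi_i$. If $J_n=s_\tau(u_n+x_n)/\sqrt n$ for constants $x_n\ge-u_n$, then Test II rejects with probability at least $\pi_n(x_n)-o(1)$.*

*Proof.* See Appendix B. □

Test II thus attains the bound of Theorem 2.1 with $\alpha=0$, without knowing $s$ or the law of $\xi$. Rejecting in addition on an independent event of probability $\alpha$ attains it at any other level. For strictly positive Hölder volatility, with or without leverage, a jump of height $\sigma_\tau(\sqrt{2\ln n}+x)/\sqrt n$ at an exogenous time is found with limiting probability at least $\Phi(x)$.

The admissible range of the volatility is also determined exactly.

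**COROLLARY 3.3.** *Tests that have vanishing size uniformly over $\mathcal B(K_n)$ and are consistent in the sense of Theorem 3.2(b), for any bounded number of jumps, exist if and only if $K_n=o(\sqrt{\ln n})$. The same is true for $\mathcal E(K_n)$.*

*Proof.* For sufficiency, use Test I with $L=(\ln n/K_n^2)^{1/6}$. Necessity follows from Theorem 2.2(b) with $C=2$. □

## 4. COMPARISON WITH THE COMPETING TESTS

Lee and Ploberger reject when some $r_i^2$, divided by the mean of the $l$ preceding squared returns, exceeds a critical value of order $\ln n$. For $l\sim c\ln n$, their equation (12) makes this value asymptotic to $c(e^{2/c}-1)\ln n$. This is larger than $2\ln n$, so their test approaches the constant $\sqrt2$ only as $c\to\infty$.

Tests of this form do not hold their size under (A2). In (2), take $s\equiv1$ and $\gamma=0$, and let $\xi=K$ with probability $n^{-1/2}$ and $\xi=1$ otherwise. Let $l\to\infty$ with $l\le n/2$. The largest $r_i^2$ with $i>l$ is at least $(K^2-o_P(1))\ln n$. Given its position and value, the other squared returns are independent and stochastically no larger than without the conditioning. The denominator at that position is therefore at most $1+o_P(1)$.

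For a large enough constant $K$, the test rejects this continuous model with probability tending to one. The same holds for the bipower denominator of Lee and Mykland, because $2|r_ir_{i-1}|\le r_i^2+r_{i-1}^2$. Our tests reject it with probability tending to zero.

Our results have limits. They concern data without microstructure noise. The bound (5) decreases slowly, and we make no claim about performance in small samples. If a block contains $k$ or more jumps of similar height, they can mask one another in (4). Against many small jumps, the sum statistics of Barndorff-Nielsen and Shephard (2006) and Aït-Sahalia and Jacod (2009) remain the natural choice.

## APPENDIX A. MARTINGALE TAILS AT NEIGHBORING LEVELS

For a continuous local martingale $N$ starting at zero, the exponential inequality states that

$$P(N_t\ge y,\ \langle N\rangle_t\le v)\le e^{-y^2/(2v)}\qquad(y,v>0). \tag{7}$$

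It also holds conditionally for the increments after a stopping time (Revuz and Yor, 1999, Chapter IV). We need a comparison of the tail at two nearby levels.

**LEMMA A.1.** *Let $N$ be a continuous local martingale on $[0,1]$ with $N_0=0$, $d\langle N\rangle_t=\sigma_t^2dt$ and $0\le\sigma\le b$. Put $\theta=0$ or, if $\sigma\ge b/K$, put $\theta=1/(40K^2)$. Then, for $0<g\le y$,*

$$P(N_1>y\mid\mathcal F_0)\le3\exp\left(-\frac{g^2}{16b^2}\Big(\frac yg\Big)^{\theta}\right)P(N_1>y-g\mid\mathcal F_0).$$

The case $\theta=0$ is a stopping argument of the "good-$\lambda$" type (Burkholder, 1973), and it is useful only when $g/b$ is large. The factor $(y/g)^\theta$ allows $g\to0$, which Test II requires.

*Proof.* Let $A=\{N_1>y\}$, $A'=\{N_1>y-g\}$ and $D_t=y-N_t$. Put $j^*=0$ if $\theta=0$, and $j^*=\lfloor\log_2(y/g)\rfloor$ otherwise. For $0\le j\le j^*$ define

$$h_j=(1+\theta)^{j-j^*},\qquad t_j=1-h_j,\qquad d_j=2^jg,\qquad w=\frac{g^2}{b^2h_0}.$$

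Since $1+\theta\ge2^\theta$, we have $w\ge\frac12(g/b)^2(y/g)^\theta$. It therefore suffices to prove the inequality with the factor $3e^{-w/8}$. As $A\subset A'$, we may assume $e^{-w/8}<1/3$, so that $w>8$.

We work backwards in time and show by induction that

$$P(A\mid\mathcal F_{t_j})\le\eta_j\,P(A'\mid\mathcal F_{t_j})\quad\text{on }\{D_{t_j}\ge d_j\}, \tag{8}$$

where $\eta_0=2e^{-w/8}$ and $\eta_{j+1}=\eta_j+2\exp(-4\cdot3^jw)$. This proves the lemma, because $t_{j^*}=0$, $D_0=y\ge d_{j^*}$ and $\eta_{j^*}\le2e^{-w/8}+3e^{-4w}\le3e^{-w/8}$.

*The case $j=0$.* Work on $\{D_{t_0}\ge g\}$. Let $T$ be the first time after $t_0$ at which $N$ equals $y-g/2$. By continuity, $A\subset\{T\le1\}$. On $\{T\le1\}$, inequality (7) bounds both $P(A\mid\mathcal F_T)$ and $1-P(A'\mid\mathcal F_T)$ by $e^{-w/8}<1/3$. So $P(A\mid\mathcal F_T)\le\eta_0P(A'\mid\mathcal F_T)$ there. Conditioning on $\mathcal F_{t_0}$ gives (8).

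*From $j$ to $j+1$.* Write $t=t_{j+1}$ and $d=D_t$, and work on $\{d\ge2d_j\}$. There

$$q:=\frac{d^2}{b^2h_j}\ge4w\Big(\frac4{1+\theta}\Big)^j\ge4\cdot3^jw.$$

In particular, $d\ge b\sqrt{h_{j+1}}$. The induction hypothesis gives

$$P(A\mid\mathcal F_t)\le\eta_jP(A'\mid\mathcal F_t)+P(D_{t_j}<d_j\mid\mathcal F_t).$$

The last event requires $N$ to rise by $d/2$ in time $t_j-t=\theta h_j$. By (7),

$$P(D_{t_j}<d_j\mid\mathcal F_t)\le e^{-q/(8\theta)}=e^{-5K^2q}. \tag{9}$$

We compare this with a lower bound for $P(A'\mid\mathcal F_t)$. By the Dambis–Dubins–Schwarz theorem, on an extension of the space, $N_1-N_t=\beta(V)$. Here $\beta$ is a Brownian motion independent of $\mathcal F_t$, and

$$v_0:=b^2h_{j+1}/K^2\le V\le b^2h_{j+1}.$$

Suppose that $\beta(v_0)>2d$, and that $\beta$ stays above $\beta(v_0)-d$ for the next $b^2h_{j+1}$ units of time. Then $\beta(V)>d$, so $A'$ occurs. Given $\mathcal F_t$, these two events are independent, and the second has probability at least $2\Phi(1)-1>1/2$. Moreover, $2d/\sqrt{v_0}\ge2$, and $1-\Phi(z)\ge e^{-z^2}$ for $z\ge2$. Hence

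$$P(A'\mid\mathcal F_t)\ge\tfrac12e^{-4d^2/v_0}\ge\tfrac12e^{-4K^2q}. \tag{10}$$

By (9) and (10),

$$P(D_{t_j}<d_j\mid\mathcal F_t)\le2e^{-K^2q}P(A'\mid\mathcal F_t)\le2\exp(-4\cdot3^jw)\,P(A'\mid\mathcal F_t).$$

This gives (8) for $j+1$. □

## APPENDIX B. THE PROOF OF THEOREM 3.2

*Part (a).* Under (A1), we can choose constants $b,K,M$ such that the event

$$\Big\{\sup\sigma\le b,\ \int_0^1\sigma_t^2dt\ge b^2/K^2,\ \int_0^1\gamma_t^2dt\le M\Big\}$$

has probability as close to one as we wish, for all large $n$. Under (A2) we may also require $\inf\sigma\ge b/K$ on this event.

Truncate $\sigma$ to $[0,b]$, or to $[b/K,b]$ under (A2). Set $\gamma$ to zero once $\int_0^t\gamma_v^2dv$ reaches $M$. This leaves $X$ unchanged on the event, and Lemma 3.1 applies to the modified process.

For Test I take $\theta=0$. If $K^2L^5\le\ln n$, then

$$\frac{\delta^2\lambda^2}{576K^2}=\frac{\ln n}{576K^2L^4}\ge\frac L{576},\qquad \frac{mk}{\delta}=O(L^3).$$

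So (5) tends to zero uniformly over such $K$, which include every fixed $K$ for large $n$.

For Test II take $\theta=1/(40K^2)$. Then

$$\delta^{2-\theta}\lambda^2=L^{\theta-4}e^{\theta L/2},\qquad \ln(mk/\delta)=O(L^2),$$

and (5) again tends to zero.

In the remaining parts, $Y_i$ denotes the scaled return of the continuous part, $i^*=\lceil n\tau\rceil$, and $H$ is the block containing $i^*$. All cells of $H$ lie within $2/m$ of $\tau$. Fewer than $k$ returns contain jumps, so with probability tending to one,

$$R_1(H)\ge|\sqrt nJ_n+Y_{i^*}|,\qquad R_k(H)\le\max_{i\in H}|Y_i|. \tag{11}$$

Also, $\widehat V^{1/2}$ is at most $(n^{-1}\sum Y_i^2)^{1/2}$ plus the sum of the absolute jump heights. Both terms are $O_P(1)$, so

$$\lambda\widehat V^{1/2}=o_P(\sqrt{\ln n}). \tag{12}$$

*Part (b).* By the same truncation, assume $\sigma\le b$ and $\int_0^1\gamma_t^2dt\le M$. Define the predictable process

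$$U_t=\sqrt n\int_{(\lceil nt\rceil-1)/n}^t\sigma_v\,dW_v.$$

The Cauchy–Schwarz inequality gives $|Y_i-U_{i/n}|\le b\sqrt M$.

We first show that $Y_{i^*}=O_P(1)$. If $\tau$ is $\mathcal F_0$-measurable, this follows from (7). If $\tau$ has a predictable intensity $\ell$, then for every $C$,

$$P(|U_\tau|>y,\ \ell_\tau\le C)\le C\int_0^1P(|U_t|>y)\,dt\le2Ce^{-y^2/(2b^2)}.$$

So $U_\tau=O_P(1)$. The increment from $\tau$ to the end of its cell is $O_P(1)$ by (7).

Next let $V_i$ be the mean of $\sigma^2$ over cell $i$, and fix $h>0$. For each of the finitely many values $v=h,2h,\dots,\lceil b/h\rceil h$, inequality (7) gives

$$P\big(|U_{i/n}|>(v+h)\sqrt{2\ln n},\ V_i\le v^2\big)\le2n^{-(1+h/v)^2}=o(1/n).$$

So with probability tending to one, $|U_{i/n}|\le(\sqrt{V_i}+2h)\sqrt{2\ln n}$ for all $i$. Since $m\to\infty$, we have $\limsup_n\max_{i\in H}\sqrt{V_i}\le\bar\sigma_\tau$. As $h$ is arbitrary, (11) yields

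$$R_k(H)\le(\sqrt2\,\bar\sigma_\tau+o_P(1))\sqrt{\ln n},\qquad R_1(H)\ge(\sqrt2\,\bar\sigma_\tau+\varepsilon-o_P(1))\sqrt{\ln n}.$$

Together with $\delta\to0$ and (12), this implies (4) with probability tending to one.

*Part (c).* Let $Z_i=\sqrt n(W_{i/n}-W_{(i-1)/n})$. With integrals taken over cell $i$,

$$Y_i/\xi_i=s_{(i-1)/n}Z_i+\sqrt n\int(s_t-s_{(i-1)/n})\,dW_t+\sqrt n\int s_t\gamma_t\,dt.$$

Because $m$ grows faster than every power of $\ln n$, Hölder continuity gives

$$\sup_{|t-t'|\le2/m}|s_t-s_{t'}|=o(1/\ln n)\quad\text{a.s.} \tag{13}$$

So with probability tending to one, the second term has quadratic variation at most $(\ln n)^{-2}$ for every $i$. By (7) and a union bound, it is $o_P(1)$ uniformly in $i$. The third term is at most $\sup s\cdot(\int\gamma_t^2dt)^{1/2}$ in absolute value. This tends to zero uniformly over the cells, by absolute continuity of the integral.

Using (13) again, together with $\max_i|Z_i|=O_P(\sqrt{\ln n})$, we obtain

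$$\max_{i\in H}|Y_i/s_\tau-\xi_iZ_i|=o_P(1).$$

By (3), $\max_i|\xi_iZ_i|\le u_n+o_P(1)$. For Test II we also have $\delta u_n\to0$. Hence, by (11) and (12), the right side of (4) is at most $s_\tau(u_n+o_P(1))$, while

$$R_1(H)\ge s_\tau\big(u_n+x_n+\xi_{i^*}Z_{i^*}-o_P(1)\big).$$

The variable $\xi_{i^*}Z_{i^*}$ has density $f\le1/2$. The test therefore rejects with probability at least $P(\xi Z>-x_n)-o(1)$. □

## APPENDIX C. THE PROOF OF THEOREM 2.2

All random selections of cells below are $\mathcal F_0$-measurable.

*Part (a).* Let $n_1$ be a power of two, $n_{j+1}=2^{n_j}$ and $e_j=(\ln n_j)^{-2}$. Take $n_1$ so large that $\sum e_j\le\varepsilon$. Independently select each cell of the grid of mesh $1/n_j$ with probability $e_j$, and let $S_j$ be the union of the selected cells.

Put $\sigma=K$ on $\bigcup_jS_j$ and $\sigma=1$ elsewhere. Then $P(\sigma_\tau=1)\ge1-\varepsilon$. Since $n_je_j\to\infty$, almost surely every open subinterval contains a selected cell, so $\bar\sigma\equiv K$.

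Take $n=n_j$. Omitting $S_{j+1},S_{j+2},\dots$ changes the conditional variances of the returns by a total amount whose expectation is at most $K^2n\sum_{l>j}e_l=O(1/n)$. Normal laws with equal means and variances $v,v'\ge1$ are within $|v-v'|$ in total variation. So these sets may be omitted under both hypotheses.

Condition on $S_1,\dots,S_{j-1}$, and divide the cells into those inside and those outside their union. Each nonempty group has $n'\ge n/\log_2n$ cells. Within a group, the returns are i.i.d. copies of $\xi Z$, with $\xi\in\{1,K\}$ and $P(\xi=K)\ge e_j$. As $\ln(n'e_j)\sim\ln n$, the corresponding quantile satisfies $u_{n'}\sim K\sqrt{2\ln n}$.

Now condition also on the group that contains $\tau$. The returns of the other group are independent of it and have the same law under both hypotheses. Apply Theorem 2.1 with $n'$ observations and $x=(1-\varepsilon)K\sqrt{2\ln n}-u_{n'}\to-\infty$. It shows that power exceeds size by at most $o(1)$, uniformly over tests and over the conditioning.

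*Part (b).* Along a subsequence, $K_n\ge v:=c\sqrt{\ln n}\ge1$ for some $c>0$. Let $\sigma=v$ on one uniformly chosen cell and $\sigma=1$ elsewhere. This null model $P'$ lies in $\mathcal E(K_n)$.

Under the alternative $Q$, the return containing the jump has density at most $1/(C\sqrt{\ln n})$. It lies in $[0,3C\sqrt{\ln n}]$ with probability tending to one. On that interval the $N(0,v^2)$ density is at least $c'/\sqrt{\ln n}$, for some $c'>0$. All other returns are standard normal in both models. Hence

$$E_Q\psi_n\le(Cc')^{-1}E_{P'}\psi_n+o(1)\to0.$$

*Part (c).* We build a continuous model that occasionally attempts a large return and freezes each attempt that falters. Put

$$u=\sqrt{2\ln n}-1,\qquad\kappa=u/8,\qquad p=e^{-\kappa u}=n^{-1/4+o(1)},\qquad \zeta=1/(np).$$

Let $T$ be the first time a Brownian motion $\beta$ is $1/\kappa$ below its running maximum. The maximum at time $T$ is exponential with rate $\kappa$ (Taylor, 1975). So $\beta$ reaches $u$ before $T$ with probability $p$. On the complementary event, $\beta_T$ has the subdensity

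$$h(y)=\kappa e^{-\kappa y-1},\qquad -1/\kappa\le y\le u-1/\kappa.$$

By Lévy's theorem (Revuz and Yor, 1999, Chapter VI), $T$ is distributed as the exit time from $(-1/\kappa,1/\kappa)$. Thus $Ee^{\kappa^2T/2}=1/\cos1<2$, and $P(T>32)\le2e^{-16\kappa^2}=2p^2$.

Mark each cell independently with probability $\zeta$, and define the volatility as follows.

- On an unmarked cell, $\sigma=1$.
- On the first half of a marked cell, $\sigma=8$ until the scaled increment reaches $u$ or falls $1/\kappa$ below its running maximum, and $\sigma=0$ afterwards. The half cell corresponds to 32 units of time for $\beta$.
- On the second half of a marked cell, $\sigma=\sqrt2$ if $u$ was reached, and $\sigma=0$ otherwise.

If more than $n/2$ cells are marked, which has probability $o(1)$, use $\sigma\equiv1$ instead. Then $\sigma\le8$ and $\int_0^1\sigma_t^2dt\ge1/2$, so this model $P'$ lies in $\mathcal B(12)$.

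The probability that some attempt is unfinished at the middle of its cell is at most $2n\zeta p^2=2p\to0$. Let $\varphi$ be the standard normal density. Up to $o(1)$ in total variation, the returns are then i.i.d. with density

$$\Big(1-\frac1n\Big)g+\frac1n\varphi(\cdot-u),\qquad g=\frac{(1-\zeta)\varphi+\zeta h}{1-1/n}. \tag{14}$$

The probability density $g$ is a mixture of $\varphi$ and $h/(1-p)$. Bounding the convex function $y^2/2-2\kappa y$ by its values at $-1/\kappa$ and $u$, we find, for an absolute constant $C$,

$$n\int\frac{(g-\varphi)^2}{\varphi}\le\frac{n\zeta^2}{(1-1/n)^2}\int\frac{h^2}{\varphi}\le Cu^3\left(\frac1{np^2}+\frac{e^{u^2/2}}n\right).$$

This tends to zero, because $np^2\ge\sqrt n$ and $e^{u^2/2}/n=e^{1/2-\sqrt{2\ln n}}$. So the $(n-1)$-fold products of $g$ and of $\varphi$ are within $o(1)$ in total variation.

Let $Q_c$ be the law of $n$ independent standard normal returns, of which a uniformly chosen one is shifted by $c$. With probability $(1-1/n)^{n-1}\ge e^{-1}$, exactly one return comes from the second component of (14), and its position is uniform. Hence

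$$E_{P'}\psi_n\ge e^{-1}E_{Q_u}\psi_n-o(1),$$

and so $E_{Q_u}\psi_n\to0$. Finally, take $c=\sqrt{2\ln n}+x=u+x+1$. The Cauchy–Schwarz inequality, applied to the joint law of the returns and the shifted position, gives

$$E_{Q_c}\psi_n\le e^{(x+1)^2/2}\,(E_{Q_u}\psi_n)^{1/2}\to0.\qquad\square$$
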